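# Safe Learning at Every Rate: *reducing statistical learning theory to correctly specified statistics via multi-part codes*

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to turn any estimator that works under a correct noise model into one that works under every distribution. The new excess risk, relative to any predictor, is controlled by the sum of the old errors over all dyadic learning rates above the critical one. Consequently, for every class of classifiers and every family of input distributions, agnostic learning and learning with independent label flips have the same minimax risk, up to a logarithmic factor and a factor three in sample size. The logarithm is necessary. Similar equivalences hold for fast rates, and for absolute-loss regression with Laplace noise. Applied to two-part MDL, the construction attains Tsybakov's nonparametric rates from his noise condition and prior mass alone. We prove that no single learning rate achieves this, however it is chosen.

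## 1. Introduction

**1. Learning Theory; No Noise Model.** A learner receives i.i.d. examples $Z=(X,Y)$ from an unknown distribution $P^*$ and selects a predictor from a class $\mathcal F$. It is compared with a predictor $q\in\mathcal F$ through
$$\mathrm{EXCESS}(q\|f)=\mathrm{RISK}(f)-\mathrm{RISK}(q),\qquad \mathrm{RISK}(f)=E^*[\ell(Y,f(X))].$$
Nothing is assumed about how $Y$ depends on $X$.

**2. Statistics; Correct Noise Models.** A statistician assumes instead that $Y$ is a noisy version of $q(X)$. The loss suggests such a model, its *entropification* (Grünwald, 1999):
$$p_\beta(y\mid a)\propto e^{-\beta\ell(y,a)}. \tag{1}$$
For the 0/1-loss, labels are flipped independently with probability $1/(1+e^\beta)$. For the absolute loss, Laplace noise of scale $1/\beta$ is added.

Grünwald (2011) sought one theory for both settings. His safe estimator applies two-part MDL to (1). It uses a convexity test to perform as if it knew the critical learning rate $\eta_{\rm CRIT}$, below which a wrong model behaves like a correct one. This transfers the guarantee of one particular estimator. We address the general question: does *every* guarantee for the second setting have a counterpart in the first, and at what price?

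**Making Any Estimator Safe** Take arbitrary estimators for the models (1). Let $\mathrm{ERR}_\beta(q)$ be the error at rate $\beta$ when the model is correct and $q$ is the truth. For classification, we construct an estimator $\breve f$ that, under arbitrary $P^*$ with risk minimizer $q$, satisfies roughly
$$E\,\mathrm{EXCESS}(q\|\breve f)\ \lesssim \sum_{\substack{\beta=1,\,1/2,\,1/4,\dots\\ \beta\gtrsim\eta_{\rm CRIT}}}\mathrm{ERR}_\beta(q). \tag{2}$$
No entropy, dimension or prior appears. The given estimators need to be good only at this $q$ and this input distribution, and neither is known to $\breve f$.

**The Role of Multi-Part Codes** Start from a predictor, simulate very noisy labels from it, and run the estimator on them. Simulate less noisy labels from the result, run the estimator again, and continue. This Markov chain is a code that describes a predictor by successive refinements. The part at rate $\beta$ costs about $n\beta\,\mathrm{ERR}_{\beta/2}$ nats. Since consecutive refinements are close, that part can be charged at learning rate $\beta$ even when $\beta\gg\eta_{\rm CRIT}$. Only the coarsest part is charged at the critical rate.

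**Overview of Results** Section 2 defines the estimator. Section 3 makes (2) precise for bounded losses (Theorem 1) and removes the need to know the critical rate (Theorem 2).

Section 4 shows that (2) determines the price of misspecification in classification. Up to constant changes in sample size and rate, the price is at most a factor of order $\log(2/\eta_{\rm CRIT})$. With no condition on $P^*$, a risk $\epsilon$ becomes at most $O(\epsilon\log(2/\epsilon))$. Both factors are attained (Theorem 3). Theorem 6 shows a polynomial improvement over MDL and tempered Bayes with any single learning rate. Proofs are in Section 5.

**Related Work — From Right to Wrong Models** The condition defining $\eta_{\rm CRIT}$ was developed by van Erven et al. (2015). Nonparametric fast rates have been derived from entropy or Rademacher complexity (Tsybakov, 2004; Koltchinskii, 2006; Massart and Nédélec, 2006), also within MDL (Grünwald and Mehta, 2019).

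The closest earlier reduction is that of Hopkins et al. (2022). They run a learner for noiseless data on relabelings of an unlabeled sample, an idea we borrow. Their reduction preserves learnability for any family of input distributions, but in general loses a factor polynomial in the accuracy. Feldman et al. (2009) reduce adversarial to random noise for parities under the uniform distribution. For one known input distribution, minimax rates can also be compared through Fano's inequality and chaining. Theorem 1 needs no such knowledge and holds predictor by predictor.

Charging relative entropy link by link along a chain is due to Audibert (2004) and Audibert and Bousquet (2007); see also Asadi et al. (2018) and Li and Xu (2026). Those bounds start from priors or nets. Our chain is generated by the estimator itself. Integrals of estimation error over noise levels are known to express relative entropy (Verdú, 2010) and Gaussian width (Zadik, 2026). To our knowledge, the reduction (2) is new.

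## 2. The Multi-Rate Estimator

**Preliminaries** A *rate* is an integer power of two, and sums over $\beta$ range over rates. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. The distribution of $X$ is $\mu$. All maps are assumed measurable and all risks finite.

**Conditions** Predictors take values in a set of actions with a pseudometric $\delta\le1$. Put $\psi_\beta(t)=\min\{\beta t^2,|t|\}$. We assume that the loss $\ell$ and the noise models $p_\beta$ satisfy, for all $y,a,a',\beta$,

**(A)** $\ |\ell(y,a)-\ell(y,a')|\le\delta(a,a')$;

**(B)** $\ \mathrm{KL}\big(p_\beta(\cdot\mid a)\,\|\,p_\beta(\cdot\mid a')\big)\le2\beta\,\psi_\beta(\delta(a,a'))$.

After rescaling, every loss with bounded differences satisfies (A) for some $\delta$. This includes log-loss with bounded likelihood ratios. Whenever (1) can be normalized, it satisfies (B) (Appendix A.1). Other noise models satisfying (B) are allowed too.

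Define
$$d_\beta(f,g)=E_{X\sim\mu}\,\psi_\beta\big(\delta(f(X),g(X))\big),\qquad d=d_1 .$$
For the 0/1-loss we use the discrete metric, so $d$ is the probability of disagreement. We have $d_\beta=\beta d$ for $\beta\le1$, and
$$d_\beta\le d_{2\beta}\le2d_\beta,\qquad d_\beta(f,f')\le2d_\beta(f,g)+2d_\beta(g,f'). \tag{3}$$
The last inequality holds because $\sqrt{\psi_\beta}$ is increasing and concave on $[0,\infty)$. These facts also hold when $\mu$ is replaced by an empirical distribution.

For each rate $\beta$ we are given a possibly randomized estimator $A_\beta$ that maps $n$ examples to $\mathcal F$. Its *well-specified error* is
$$\mathrm{ERR}_\beta(q)=E\,d_\beta(A_\beta,q)\quad\text{when } X_i\sim\mu,\ Y_i\sim p_\beta(\cdot\mid q(X_i)).$$

**Simulation** Fix rates $\eta\le1/32$ and $B\ge1$. Write $\beta_i=2^i\eta$ for $0\le i\le L$, where $\beta_L=B$. We use a labeled sample $Z^n\sim P^*$, with empirical risk $\mathrm{RISK}_n$, and four samples of inputs:

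- $D_0$ and $D_1$ have size $n$ and are independent of each other and of the remaining data.
- $D_2$ consists of the inputs of $Z^n$.
- $D_3$ extends $D_2$ with fresh inputs to size $nB$.

For $B=1$, a total of $3n$ examples suffices. Let $\hat d_{s,\beta}$ be the empirical version of $d_\beta$ on $D_s$.

For $f\in\mathcal F$, label each input $x$ of $D_{i\bmod2}$ by an independent draw from $p_{\beta_i}(\cdot\mid f(x))$, and run $A_{\beta_i}$. Let $M_i(f)$ be the distribution of the output, given the inputs. We measure how well $f$ is recovered on the other three samples:
$$e_i(f)=E_{g\sim M_i(f)}\sum_{s\in\{0,1,2,3\}\setminus\{i\bmod 2\}}\hat d_{s,\beta_i}(g,f),\qquad \mathrm{PEN}(f)=\sum_{i=0}^Le_i(f).$$

**Multi-Rate Estimation** Let $\hat f\in\mathcal F$ minimize
$$E_{g\sim M_L(f)}\,\mathrm{RISK}_n(g)+3300\,\mathrm{PEN}(f). \tag{4}$$
The *multi-rate estimator* $\breve f=\breve f_{\eta,B}$ is a draw from $M_L(\hat f)$. The minimum exists for finite action sets. Otherwise one may minimize to any tolerance, which is then added to the bounds.

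## 3. Generalization Bounds for the Multi-Rate Estimator

Put $\tau_B=0$ if $\delta$ takes only the values $0$ and $1$, and $\tau_B=1/B$ otherwise. Expectations include all data and all randomization.

**Theorem 1 (Oracle Bound)** *Assume (A) and (B). For every $P^*$ and every $q\in\mathcal F$,*
$$E\,\mathrm{EXCESS}(q\|\breve f)\le10^4\sum_{\eta\le\beta\le B}\mathrm{ERR}_\beta(q)+640\,\eta\,E\,d(\breve f,q)+\tau_B. \tag{5}$$

Here $q$ need not minimize the risk. The middle term is at most $640\eta$, so it can be made negligible by summing over more rates.

Fewer rates are needed under the *margin condition* with parameters $\gamma\in(0,1]$ and $u\ge0$:
$$\gamma\,d(g,q)\le\mathrm{EXCESS}(q\|g)+u\quad\text{for all }g\in\mathcal F. \tag{6}$$
If $\eta\le\gamma/1280$, substituting (6) in (5) and rearranging gives
$$E\,\mathrm{EXCESS}(q\|\breve f)\le2\cdot10^4\sum_{\eta\le\beta\le B}\mathrm{ERR}_\beta(q)+u+2\tau_B. \tag{7}$$

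For the 0/1-loss, (6) follows from the condition that defines the critical rate. Write $\ell_g=\ell(Y,g(X))$. If $t\in[0,1]$ and
$$\log E^*e^{-\gamma(\ell_g-\ell_q)}\le t\quad\text{for all }g\in\mathcal F, \tag{8}$$
then (6) holds with parameters $\gamma/3$ and $2t/\gamma$ (Appendix A.2).

The range of rates can be chosen by validation, which is known to adapt to the margin (Blanchard and Massart, 2006). Fix a rate $B_{\max}\in[1,n]$. Compute $\breve f_{\eta,B}$ for all rates $2^{-12}/n\le\eta\le2^{-5}$ and $1\le B\le B_{\max}$. Let $\tilde f$ be the candidate with the smallest loss on $n$ fresh examples.

**Theorem 2 (Adaptive Bound)** *Assume (A) and (B). Whenever $P^*,q,\gamma,u$ satisfy (6), we have for every rate $1\le B\le B_{\max}$,*
$$E\,\mathrm{EXCESS}(q\|\tilde f)\le C\Big(\sum_{\gamma/2560\le\beta\le B}\mathrm{ERR}_\beta(q)+u+\tau_B+\frac{\log\log(3n)}{\gamma n}\Big).$$

## 4. What Misspecification Costs

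Consider the binary 0/1-loss with model (1), an arbitrary class $\mathcal F$, and an arbitrary family $\mathcal M$ of input distributions. For $\gamma\in[0,1]$ we define two minimax expected excess risks, for learners that map $n$ examples to $\mathcal F$.

- $\mathrm{RIGHT}_n(\gamma)$ is the supremum, over rates $\beta\in[\gamma,1]$, of the minimax risk when (1) is correct, $\beta$ is known, $q\in\mathcal F$ and $\mu\in\mathcal M$.
- $\mathrm{WRONG}_n(\gamma)$ is the minimax risk, relative to $\inf_{\mathcal F}\mathrm{RISK}$, over all $P^*$ with $\mu\in\mathcal M$ that satisfy (8) with $t=0$ for some $q\in\mathcal F$.

For $\gamma=0$ condition (8) is void, so $\mathrm{WRONG}_n(0)$ is the agnostic minimax risk.

**Theorem 3 (Equivalence)** *We always have $\mathrm{RIGHT}_n(\gamma)\le\mathrm{WRONG}_n(\gamma)$. In the other direction:*

*(a) With $\epsilon=\mathrm{RIGHT}_n(0)$,*
$$\mathrm{WRONG}_{3n}(0)\le C\,\epsilon\log(2/\epsilon).$$

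*(b) For $0<\gamma\le1$,*
$$\mathrm{WRONG}_{3n}(\gamma)\le C\log(2/\gamma)\,\mathrm{RIGHT}_n(\gamma/C).$$

*(c) Both logarithms are necessary. There are a class and a single input distribution such that, for all $n$ and all $n^{-1/2}\le\gamma\le1$,*
$$\mathrm{RIGHT}_n(0)\le\frac6{\sqrt n},\qquad \mathrm{WRONG}_n(\gamma)\ge\frac{c\log(2/\gamma)}{\sqrt n}.$$

*(d) Let the loss be absolute, let $\mathcal F$ consist of $[0,1]$-valued functions, and let $\mu$ be known. If the minimax excess risk with $n$ examples is at most $\epsilon\le1$ under Laplace noise of each scale, then the agnostic minimax excess risk with $n$ examples is at most $C\epsilon\log(2/\epsilon)$.*

Part (a) also has a pointwise form. Take any classification algorithm, and let $\epsilon=\epsilon(q,\mu)$ be its largest expected excess risk under label flips at rates $\beta\le1$. Use it for every $A_\beta$. Then $\mathrm{ERR}_\beta(q)\le\min\{\beta,3\epsilon\}$ by (16) below. So Theorem 1 with $B=1$ gives one estimator with
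$$E\,\mathrm{EXCESS}(q\|\breve f)\le C\epsilon\log(2/\epsilon)+640\eta$$
for all $q$ and $P^*$ at once, where $\eta$ is as small as we like. Any adaptivity of the original algorithm, to smoothness, sparsity or the input distribution, is retained up to this logarithm.

**Example 4 [VC classes]** The logarithm disappears when the terms in (5) decay geometrically away from the largest one. Let $\mathcal F$ have VC dimension $V\le n$. Empirical risk minimization has $\mathrm{ERR}_\beta\le C\frac V{n\beta}\log\frac{en\beta^2}V$ for $\sqrt{V/n}\le\beta\le1$ (Massart and Nédélec, 2006), and always $\mathrm{ERR}_\beta\le\beta$. The sum is $O(\sqrt{V/n})$, the optimal agnostic rate.

**Example 5 [Two-part MDL]** Let $w$ be a countably supported prior on a class of classifiers, and put $k(f)=-\log w(f)$. Let $A_\beta$ minimize $2k(f)-\sum_i\log p_\beta(Y_i\mid f(X_i))$. The resolvability bound (Appendix A.3) gives, for $\beta\le1$,
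$$\mathrm{ERR}_\beta(q)\le10\min_f\Big\{\beta\,d(f,q)+\frac{k(f)}{\beta n}\Big\}. \tag{9}$$
If $w(q)>0$, Theorem 2 yields $C\big(u+(k(q)+\log\log(3n))/(\gamma n)\big)$, the type of bound obtained by Grünwald (2011). But (9) also allows a different approximation $f$ at each rate. The next theorem shows how much this gains.

**Theorem 6 (One Learning Rate Is Not Enough)** *Fix $\nu,\rho\in(0,1)$ and $A\ge3$. Consider classification problems with risk minimizer $q$ that satisfy*

**(T)** $\ d(g,q)\le A\,\mathrm{EXCESS}(q\|g)^\nu$ *for all $g\in\mathcal F$;*

**(P)** *for each $t\in(0,1]$, some $f$ has $d(f,q)\le t$ and $k(f)\le At^{-\rho}$.*

*(a) The estimator $\tilde f$ built from Example 5, with $B_{\max}=1$, has expected excess risk $O(n^{-1/(2-\nu+\nu\rho)})$ uniformly over these problems. It does not use $\nu$, $\rho$ or $A$.*

*(b) For every large $n$ there is such a problem on which two-part MDL and the tempered posterior have expected excess risk at least $c\,n^{-1/(2-\nu+\rho)}$, even if the learning rate is chosen with knowledge of the data and of $P^*$.*

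The risk of a posterior means that of a draw from it. Part (b) covers the safe estimator, which is two-part MDL with a data-dependent rate. The rate in (a) is the minimax rate of Tsybakov (2004), with his $\kappa=1/\nu$. Here it needs no entropy bound on $\mathcal F$, and $\mathcal F$ need not contain the Bayes classifier.

**Example 7 [Regression]** Let responses and actions lie in $[0,1]$, with $\ell=(y-a)^2/2$ and $\delta=|a-a'|$. Use Laplace noise of scale $1/\beta$ in (B). Suppose the estimators have mean squared error $O((n\beta^2)^{-2/(2+p)})$ for $\beta\le n^{1/p}$, where $p\ge1$. If $\mathcal F$ is convex, its risk minimizer satisfies (6) with $\gamma=1/2$ and $u=0$.

Theorem 2 with $B\asymp n^{1/p}$ then gives the rate $n^{-2/(2+p)}$ for $p<2$, and $n^{-1/p}$ for $p>2$. Rakhlin et al. (2017) obtain these two rates from empirical entropy. In our terms, $p=2$ is the point where the low-noise terms take over the sum.

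## 5. The Proofs

**Preliminary Results** We use the standard change-of-measure argument behind PAC-Bayesian bounds.

**Proposition 8** *Let $P_m$ be the empirical distribution of $m$ i.i.d. draws from $P$. Let $W$ be a random distribution on an index set, independent of these draws. Let $Q$ be any random distribution on that set, let $\theta\sim Q$, and put $K=E\,\mathrm{KL}(Q\|W)$. For uniformly bounded functions $x_\theta$ and any $\beta>0$,*
$$E(P-P_m)x_\theta\le E(P+P_m)\psi_\beta(x_\theta)+\frac K{\beta m}. \tag{10}$$
*If $0\le x_\theta\le b$, then*
$$EPx_\theta\le2EP_mx_\theta+\frac{2bK}m,\qquad EP_mx_\theta\le2EPx_\theta+\frac{bK}m. \tag{11}$$

**Proof** Suppose that $F_\theta$ is a function of the draws with $Ee^{F_\theta}\le1$ for each fixed $\theta$. The Donsker–Varadhan inequality says that $E_QF_\theta\le\mathrm{KL}(Q\|W)+\log E_We^{F_\theta}$. Taking expectations and using Jensen's inequality gives $EF_\theta\le K$.

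Let $\phi(y)=\min\{y^2,|y|\}$. Then $e^{y-\phi(y)}\le1+y+\phi(y)$. For $|y|\le1$ this follows from $e^y\le1+y+y^2$. For $|y|>1$ the number $1$ lies between the two sides. Taking $y=-\beta x_\theta$ shows that
$$F_\theta=\beta m\big[(P-P_m)x_\theta-(P+P_m)\psi_\beta(x_\theta)\big]$$
qualifies. This proves (10).

On $[0,1]$ we have $e^{-t}\le1-t/2$ and $e^t\le1+2t$. Hence $(m/b)(Px_\theta/2-P_mx_\theta)$ and $(m/b)(P_mx_\theta-2Px_\theta)$ qualify too. This proves (11). ∎

### 5.1. Proofs of Main Results

**Proof of Theorem 1** Fix $q$. Given the data, draw $g_i\sim M_i(\hat f)$ independently for $0\le i\le L$. Set $g_{-1}=q$ and $\breve f=g_L$. Define
$$\bar e_i=Ee_i(\hat f),\qquad a=\sum_{i=0}^L\bar e_i,\qquad h=E\sum_{s=0}^3\hat d_{s,\eta}(\hat f,q),\qquad \Delta=\eta\,E\,d(\breve f,q),$$
and put $\bar e_{-1}=h/2$.

*Step 1: the code.* By (B) and data processing, for all $f,g\in\mathcal F$,
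$$\mathrm{KL}(M_i(f)\|M_i(g))\le2n\beta_i\,\hat d_{i\bmod2,\,\beta_i}(f,g). \tag{12}$$
Let $W$ be the law of the Markov chain that starts at $q$ and, at step $i$, moves from $g$ to a draw from $M_i(g)$. It depends on the data only through $D_0$ and $D_1$.

Let $K_i$ be the expected KL divergence of $M_0(\hat f)\otimes\dots\otimes M_i(\hat f)$ from the law of steps $0,\dots,i$ of $W$. The chain rule, (12) and (3) give
$$K_i\le2n\sum_{j=0}^i\beta_j\,E\hat d_{j\bmod2,\,\beta_j}(\hat f,g_{j-1})\le4n\sum_{j=0}^i\beta_j\bar e_{j-1}. \tag{13}$$
The last step uses the alternation of the samples: $D_{j\bmod2}$ is one of the three samples that enter $e_{j-1}$.

*Step 2: each link is charged at its own rate.* Let $x_i=\ell_{g_i}-\ell_{g_{i-1}}$, and let $P_n$ be the empirical distribution of $Z^n$. Apply (10) to $Z^n$ at rate $\beta_i$, and use (A). Then bound the population term by (11) on $D_3$, with $b=1$. Both samples are independent of $W$. Since $nB\ge n\beta_i$,
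$$\begin{aligned}E(P^*-P_n)x_i&\le E\big(\hat d_{2,\beta_i}+2\hat d_{3,\beta_i}\big)(g_i,g_{i-1})+\frac{3K_i}{\beta_in}\\&\le4\bar e_i+8\bar e_{i-1}+\frac{3K_i}{\beta_in}.\end{aligned}$$
The second line uses (3), passing through $\hat f$. Because the rates double, (13) gives
$$\sum_{i=0}^L\frac{K_i}{\beta_in}\le8\sum_{j=0}^L\bar e_{j-1}\le8a+4h .$$
The $x_i$ sum to $\ell_{\breve f}-\ell_q$, and $E(P^*-P_n)\ell_q=0$. Therefore
$$E\,\mathrm{RISK}(\breve f)\le E\,\mathrm{RISK}_n(\breve f)+36a+16h. \tag{14}$$

*Step 3: from the empirical distance $h$ to the population distance $\Delta$.* By (13), $K_L/(nB)\le2\eta h+4a$. Let $i\in\{0,1\}$, and note that $L\ge5$. Applying (11) on $D_3$ with $b=\eta$, and then (3), gives
$$E\,d_\eta(g_i,g_L)\le4(\bar e_i+\bar e_L)+2\eta(2\eta h+4a)\le5a+4\eta^2h .$$
Hence $E\,d_\eta(g_i,q)\le2\Delta+10a+8\eta^2h$.

For each $s\in\{0,1,2,3\}$, take $i=1$ if $s=0$, and $i=0$ otherwise. The distribution $M_i(q)$ depends only on $D_i$, so it is independent of $D_s$. By (12), $E\,\mathrm{KL}(M_i(\hat f)\|M_i(q))\le8n\eta h$. The second inequality in (11), on $D_s$ and with $M_i(q)$ in the role of $W$, now gives
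$$E\hat d_{s,\eta}(g_i,q)\le2E\,d_\eta(g_i,q)+8\eta^2h\le4\Delta+20a+24\eta^2h .$$
Bound $\hat d_{s,\eta}(\hat f,q)$ by (3), passing through this $g_i$, and sum over $s$:
$$h\le2(\bar e_0+\bar e_1)+8(4\Delta+20a+24\eta^2h)\le32\Delta+162a+192\eta^2h .$$
Since $h$ is finite and $192\eta^2\le3/16$, we get $h\le40\Delta+200a$. With (14), this gives
$$E\,\mathrm{RISK}(\breve f)\le E\,\mathrm{RISK}_n(\breve f)+3300\,a+640\,\Delta. \tag{15}$$

*Step 4: comparison with $q$.* The first two terms on the right of (15) are the expected minimum of (4). They are at most the expectation of (4) at $f=q$.

A draw from $M_i(q)$ is an output of $A_{\beta_i}$ on well-specified data. It is independent of $Z^n$ and of the three samples in $e_i$. Thus $Ee_i(q)=3\,\mathrm{ERR}_{\beta_i}(q)$. For $g\sim M_L(q)$, condition (A) and the inequality $\delta\le\psi_B(\delta)+\tau_B$ give
$$E\,\mathrm{RISK}_n(g)=E\,\mathrm{RISK}(g)\le\mathrm{RISK}(q)+\mathrm{ERR}_B(q)+\tau_B .$$
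Since $3\cdot3300+1\le10^4$, (5) follows. ∎

**Proof of Theorem 2** Excess risks are at most $1$, so we may assume $\gamma\ge1/n$. The largest rate $\eta\le\gamma/1280$ then belongs to the grid. There are $J\le C\log^2(3n)$ candidates.

Apply Proposition 8 to the validation sample, with $W$ uniform on the candidates and $Q$ the point mass at $\tilde f$. For $x=\ell_{\tilde f}-\ell_q$ and $\beta=\gamma/6$, inequalities (10), (11) and (6) give
$$E(P^*-P_n)x\le3\beta\,E\,d(\tilde f,q)+\frac{2\log J}{\beta n}\le\frac{EP^*x+u}2+\frac{12\log J}{\gamma n}.$$
By the choice of $\tilde f$, we have $EP_nx\le E\,\mathrm{EXCESS}(q\|\breve f_{\eta,B})$. Rearranging and using (7) proves the theorem. ∎

**Proof of Theorem 3** Under label flips at rate $\beta\le1$, every classifier $g$ has $E e^{-\beta(\ell_g-\ell_q)}=1$. By Jensen's inequality, (8) holds with $t=0$ for all $\gamma\le\beta$. This gives $\mathrm{RIGHT}_n(\gamma)\le\mathrm{WRONG}_n(\gamma)$. Under the same distribution,
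$$\mathrm{EXCESS}(q\|g)=\tanh(\beta/2)\,d(g,q)\ge\tfrac13d_\beta(g,q). \tag{16}$$
So for each rate $\beta\in[\gamma',1]$ we can choose $A_\beta$ with $\mathrm{ERR}_\beta\le3\,\mathrm{RIGHT}_n(\gamma')$ for all $q$ and all $\mu\in\mathcal M$, up to an arbitrarily small tolerance.

(a) Use Theorem 1 with $B=1$ and the largest rate $\eta\le\epsilon/32$. The sum has $O(\log(2/\epsilon))$ terms, each at most $3\epsilon$. Take the supremum over $q$. If $\epsilon=0$, let $\eta\to0$ instead.

(b) Condition (6) holds with parameters $\gamma/3$ and $0$. Use (7) with $B=1$ and the largest rate $\eta\le\gamma/3840$.

(c) Let $\mu(x)=6/(\pi^2x^2)$ on the positive integers, and let $\mathcal F$ contain all classifiers. Consider label flips at rate $\beta\le1$. By Chernoff's bound with exponent $\beta/2$, the majority vote at $x$ is wrong or tied with probability at most
$$\big(1-\mu(x)(1-\operatorname{sech}(\beta/2))\big)^n\le e^{-n\mu(x)\beta^2/9}.$$
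Its expected excess risk is therefore at most
$$\beta\sum_x\min\{x^{-2},9/(n\beta^2)\}\le6/\sqrt n .$$

For the lower bound, draw the labels $q(x)$ independently and uniformly. Flip the observed label at $x$ with probability $1/(1+e^{\beta_x})$, where
$$\beta_x=\max\{\gamma,\min\{1,x/\sqrt n\}\}.$$
Since $\beta_x\ge\gamma$, condition (8) holds with $t=0$.

Let $\gamma\sqrt n\le x\le2\sqrt n$. Changing $q(x)$ changes the law of the sample by KL divergence at most $n\mu(x)\beta_x^2/2\le1/2$. By Pinsker's inequality, every learner errs at $x$ with probability at least $1/4$. Its expected excess risk is thus at least
$$\sum_{\gamma\sqrt n\le x\le2\sqrt n}\frac{\mu(x)\beta_x}{12}\ge\frac c{\sqrt n}\sum_{\gamma\sqrt n\le x\le2\sqrt n}\frac1x\ge\frac{c\log(2/\gamma)}{\sqrt n}.$$

(d) Under Laplace noise at rate $\beta$, a prediction at distance $t$ from the truth has excess loss
$$t+(e^{-\beta t}-1)/\beta\ge\psi_\beta(t)/3 .$$
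So the inequality in (16) holds at all rates. Argue as in (a), with a rate $B\in[1/\epsilon,2/\epsilon)$. The extra inputs can be simulated because $\mu$ is known. ∎

**Proof of Theorem 6** (a) By (9) and (P), $\mathrm{ERR}_\beta(q)=O\big(\beta(n\beta^2)^{-1/(1+\rho)}\big)$. For $n\beta^2<1$ this follows from $\mathrm{ERR}_\beta\le\beta$. As $\rho<1$, these bounds decrease geometrically when $\beta$ doubles.

Put $\epsilon=n^{-1/(2-\nu+\nu\rho)}$. Since $\epsilon^{1-\nu}t^\nu\le t+\epsilon$ for $t\ge0$, condition (T) gives (6) with $\gamma=\epsilon^{1-\nu}/A$ and $u=\epsilon$. The sum in Theorem 2 is then $O\big(\gamma(n\gamma^2)^{-1/(1+\rho)}\big)=O(\epsilon)$. The last term there is $O(\epsilon^{1+\nu\rho}\log\log(3n))=O(\epsilon)$.

(b) Put $r=(2^{19}n)^{-1/(2-\nu+\rho)}$ and $m=\lceil r^{-\rho}\rceil$. The input space consists of:

- a point $x_0$ with mass $r$ and label $1$;
- points $x_1,\dots,x_m$, each with mass $r^\nu/(2m)$ and fair-coin labels;
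- one further point with the remaining mass and label $0$.

Let $q$ be the indicator of $x_0$. Let $\mathcal F$ consist of $q$ and the indicators $f_S$ of all $S\subseteq\{x_1,\dots,x_m\}$. Give $f_\emptyset$ prior mass $1/2$, and give each of the other $2^m$ classifiers mass $2^{-m-1}$.

Every $f_S$ has excess risk $r$ and $d(f_S,q)\le2r^\nu$, so (T) holds. Condition (P) holds with $f_\emptyset$ for $t\ge r$, and with $q$ for $t<r$.

Let $U_j$ be the number of ones minus the number of zeros observed at $x_j$. It is symmetric, with variance $v=nr^\nu/(2m)$, and $v\ge1$ for large $n$. From $EU_j^4\le v+3v^2\le4v^2$ and Hölder's inequality, $E|U_j|\ge\sqrt v/2$.

Compared with $f_\emptyset$, the best $f_S$ saves $G=\sum_j(U_j)_+$ training errors. We have
$$EG\ge m\sqrt v/4\ge128nr,\qquad EG^2\le m^2v/2 .$$
By the Paley–Zygmund inequality, $G>64nr$ with probability at least $1/32$. By Markov's inequality, $q$ saves $64nr$ errors or more with probability at most $1/64$.

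So with probability at least $1/64$, some $f_S$ has fewer training errors than $q$ and at least as much prior mass. On this event, at every learning rate, MDL does not select $q$ and the posterior gives $q$ mass at most $1/2$. The expected excess risk is therefore at least $r/128$. ∎

## 6. Discussion and Future Work

For classification, a wrong noise model costs at most a logarithmic factor in risk, provided that the correct model is considered at all relevant noise levels. Theorem 6 explains why tuning one learning rate does not reach this limit: the coarse and fine parts of a description must be charged differently.

The results have several restrictions. The bounds are in expectation, their constants are large, and we make no claim about computing (4) efficiently. Loss differences must be bounded. Rates above $1$, which we use for real-valued predictions, require extra unlabeled inputs. Finally, Theorems 1 and 2 hold for every bounded loss, but we have proved converses only for the 0/1-loss and the absolute loss. Finding noise models that give a matching converse for log-loss remains open.

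## Appendix A. Additional Proofs

**1. Entropification satisfies (B).** Put $U=\beta(\ell(Y,a')-\ell(Y,a))$, where $Y\sim p_\beta(\cdot\mid a)$. The divergence in (B) equals $EU+\log Ee^{-U}$. Since $|U|\le\beta\delta$, it is at most $2\beta\delta$. By Hoeffding's lemma it is also at most $\beta^2\delta^2/2$.

**2. Condition (8) implies (6).** For $|y|\le1$ we have $e^{-y}\ge1-y+y^2/3$. Take $y=\gamma(\ell_g-\ell_q)$. For the 0/1-loss, $E^*(\ell_g-\ell_q)^2=d(g,q)$. Hence
$$\gamma^2d(g,q)/3\le\gamma\,\mathrm{EXCESS}(q\|g)+e^t-1,$$
and $e^t-1\le2t$.

**3. Proof of (9).** We use the resolvability bound of Barron and Cover (1991) in the form of Li (1999). If the data are i.i.d. with density $p^*$, and $\hat p$ minimizes $-2\log w(p)-\sum_i\log p(Z_i)$ over a countable set of densities, then
$$E\Big[-2\log\int\sqrt{p^*\hat p}\Big]\le\min_p\Big\{\mathrm{KL}(p^*\|p)-\frac2n\log w(p)\Big\}.$$
Apply this to the joint laws of $(X,Y)$ under (1). The laws indexed by $q$ and $f$ have KL divergence
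$$\beta\tanh(\beta/2)\,d(f,q)\le\beta^2d(f,q)/2 .$$
For $\beta\le1$, their affinity is
$$1-(1-\operatorname{sech}(\beta/2))\,d(f,q)\le1-\beta^2d(f,q)/9 .$$
Therefore
$$\tfrac29\beta^2\,E\,d(A_\beta,q)\le\min_f\big\{\beta^2d(f,q)/2+2k(f)/n\big\},$$
which implies (9). ∎
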